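\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Smooth Pasting Criterion for Stopping a Geometric Brownian Motion under Weighted Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Wei and Zhou studied the stopping of a geometric Brownian motion with an increasing concave running cost $f$, a constant stopping cost $K>0$ and a weighted discount function. Under standing regularity and nontriviality conditions and an extra monotonicity hypothesis, their main theorem says that the smooth pasting threshold $x_*$ defines an equilibrium if and only if two inequalities hold. We give a short, self-contained proof that keeps the standing conditions and does not need the extra hypothesis. Both inequalities are equivalent to $f(x_*)\ge\bar rK$, where $\bar r$ is the mean discount rate. Necessity is read off at the threshold. Sufficiency follows from a first-order differential equation and a single change of sign in the discount rate. In the same setting, no pure equilibrium stopping rule exists when the inequality fails.
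\end{abstract}

\section{Introduction}

Dynamic programming applies to an optimal stopping problem because exponential discounting ranks future plans in the same way at every date. With other discount functions, an agent may later wish to abandon the plan she prefers today. Following \cite{strotz}, one then regards her successive selves as players in a game and looks for a stopping rule from which none of them wants to deviate. \cite{ewz} develop this approach for weighted discount functions (WDFs), that is, mixtures of exponential ones.

This paper concerns the main theorem of \citet[Theorem 3]{twz}.\footnote{All theorem numbers and all comments on that paper refer to its arXiv text of September 2019.} The state is a geometric Brownian motion, the running cost $f$ is increasing and concave, and stopping costs a constant $K>0$. Under the conditions recalled in Section \ref{sec:model}, the smooth pasting (SP) principle produces a unique threshold $x_*$. The theorem assumes in addition that a certain function of the discount rate is increasing, and asserts that stopping at $x_*$ is an equilibrium if and only if two inequalities hold. We simplify its proof in two ways.

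The first concerns necessity. The original proof treats the two inequalities separately. For one of them it uses three lemmas, the longest of which proves that the cost of an arbitrary measurable stopping rule is continuous, by a case analysis and comparison principles. We evaluate the differential equation of the candidate value function at $x_*$ and find that the two inequalities are the same. Necessity then reduces to the sign of one second derivative, and the continuity lemma is not needed. Tan, Wei and Zhou had noticed this coincidence in their driftless linear example.

The second concerns sufficiency, where the task is to show that the candidate value function stays below $K$. The original proof aims at concavity of this function, and the monotonicity hypothesis is there to permit a rearrangement inequality. We show only that the function is increasing. A first-order equation bounds its slope from below, and the coefficient in the bound automatically changes sign just once as the discount rate varies. The hypothesis can therefore be dropped. This route also avoids a step of the original argument that is incomplete for nonlinear $f$; see Section \ref{sec:equiv}.

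Several ingredients are borrowed. The verification argument is that of \cite{ewz} and \cite{twz}. The second-derivative test and the idea of exploiting monotonicity in the discount rate come from the latter paper. So does the outline of our nonexistence proof, which extends their result from the linear example to the whole model of Section \ref{sec:model}. The first-order equation is the classical factorization of the generator, a special case of the Wiener--Hopf method used for real options by \cite{bl}. The sign-change device is a standard way of proving Chebyshev's integral inequality; see \cite{hlp} for that inequality.

Later studies have taken other directions. \cite{bwz} characterize weak equilibria for one-dimensional diffusions and show that smooth fit is necessary for smooth payoffs. \cite{bcl} prove a verification theorem for mixed strategies, and construct mixed equilibria in the linear example with two discount rates. In the general theorems of both papers, the comparison between the value function and the stopping payoff is a condition to be checked; here it is the point to be proved. \cite{ww} obtain a similar criterion for a capacity expansion problem that is linear in a driftless state, and \cite{ly} approach equilibria through penalization. We know of no earlier proof of the theorem other than the original one.

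Section \ref{sec:model} sets out the model and the Bellman system. Section \ref{sec:main} constructs the SP candidate, states the theorem and treats nonexistence. Section \ref{sec:concl} concludes. Appendix A proves the verification result and the theorem. No result of \cite{twz} is assumed.

\section{The Model}\label{sec:model}

\subsection{Time preferences and costs}

The state process and its generator are
\[
dX_t=bX_t\,dt+\sigma X_t\,dW_t,\quad X_0=x>0,\qquad
\A=\tfrac12\sigma^2x^2\partial_{xx}+bx\partial_x,
\]
where $b\in\mathbb R$ and $\sigma>0$. We write $b^{\pm}=\max\{\pm b,0\}$. The discount function is the WDF $h(t)=\int e^{-rt}dF(r)$, where $F$ is a probability distribution on $(b^+,\infty)$ such that
\[
M(r):=r+\frac1r+\frac1{r-b}\quad\text{is $F$-integrable}.
\]
The mean discount rate is $\bar r=\int r\,dF(r)$. With the convention $h(\infty)=0$, a stopping time $\tau$ has cost
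\[
J(x;\tau)=\E_x\left[\int_0^\tau h(t)f(X_t)\,dt+h(\tau)K\right].
\]
Here $K>0$, and $f\in C^1([0,\infty))$ is increasing, concave and unbounded, so that $0<f_x\le f_x(0)$. We also assume that $f(0)<rK$ for $F$-almost every $r$; this is used only to ensure that the SP threshold exists. The function $f$ may take negative values.

These conditions are in force throughout. They follow from the standing assumptions of \citet[Section 3]{twz}, who require $xf_x(x)\to\infty$ where we require only $f(x)\to\infty$.

\subsection{Stopping rules and equilibria}

A (pure) \emph{stopping rule} is a measurable map $u:(0,\infty)\to\{0,1\}$. It stops at time $\tau_u=\inf\{t\ge0:u(X_t)=1\}$. The current self can deviate by stopping at once, $\tau^{\epsilon,1}=0$, or by waiting a little, $\tau^{\epsilon,0}=\inf\{t\ge\epsilon:u(X_t)=1\}$.

\begin{definition}
A stopping rule $u$ is an equilibrium if
\begin{equation}\label{equilibrium}
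\limsup_{\epsilon\downarrow0}\frac{J(x;\tau_u)-J(x;\tau^{\epsilon,a})}{\epsilon}\le0
\qquad\text{for all }x>0,\ a\in\{0,1\}.
\end{equation}
\end{definition}

For $r>b^+$ let
\[
w^u(x;r)=\E_x\left[\int_0^{\tau_u}e^{-rt}f(X_t)\,dt+e^{-r\tau_u}K\right],
\]
and put
\[
V^u(x)=\int w^u(x;r)\,dF(r)=J(x;\tau_u),\qquad R^u(x)=\int r\,w^u(x;r)\,dF(r).
\]
These integrals converge. Indeed, $\E_xX_t=xe^{bt}$ gives $|w^u|\le K+|f(0)|/r+f_x(0)x/(r-b)$, so that for a constant $C$,
\begin{equation}\label{growth}
(1+r)\,|w^u(x;r)|\le C\,M(r)(1+x).
\end{equation}
Note that the case $a=1$ of \eqref{equilibrium} says exactly that $V^u\le K$.

\subsection{Equilibrium characterization}

The triplet $(V^u,w^u,u)$ \emph{solves the Bellman system} if each $w^u(\cdot\,;r)$ is continuous, $V^u$ is $C^1$ with a locally absolutely continuous derivative, and
\begin{equation}\label{bellman}
\min\{\A V^u+f-R^u,\ K-V^u\}=0,\qquad \{u=1\}=\{V^u=K\}.
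\end{equation}
The first equation is required wherever $V^u_{xx}$ exists. We need only the following case of the verification theorem, which is proved in Appendix A.1.

\begin{proposition}\label{prop:verify}
If $(V^u,w^u,u)$ solves the Bellman system, and $xV^u_x$ and $x^2V^u_{xx}$ are bounded, then $u$ is an equilibrium.
\end{proposition}

\section{Validity of SP and Nonexistence of Equilibrium}\label{sec:main}

\subsection{A single discount rate}

Fix $r>b^+$. Let $\alpha=\alpha(r)>1$ and $-\beta=-\beta(r)<0$ be the roots of $\frac12\sigma^2z(z-1)+bz=r$. Both $\alpha$ and $\beta$ are continuous and strictly increasing in $r$, and
\begin{equation}\label{roots}
\alpha\beta=2r/\sigma^2,\qquad \beta-\alpha+1=2b/\sigma^2.
\end{equation}
The cost of never stopping is $L(x;r)=\E_x\int_0^\infty e^{-rt}f(X_t)\,dt$. Since $X_t$ is proportional to $x$, we have $0\le L_x\le f_x(0)/(r-b)$.

We use two textbook facts \citep{bs}. The function $L$ is $C^2$ in $x>0$ and satisfies $\A L+f=rL$. The hitting time $T_y$ of a level $y>0$ satisfies $\E_xe^{-rT_y}=\min\{(x/y)^\alpha,(y/x)^\beta\}$. By the strong Markov property, the cost $w=w^u$ of the threshold rule $u=\mathbf 1_{[y,\infty)}$ equals $K$ on $[y,\infty)$, while on $(0,y]$
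\begin{equation}\label{w}
w(x;r)=L(x;r)+[K-L(y;r)](x/y)^{\alpha},\qquad \A w+f=rw.
\end{equation}
Derivatives at the threshold are always taken from the left.

By \eqref{roots}, the differential equation in \eqref{w} can be written as
\[
\big[x^\beta(\alpha w-xw_x)\big]_x=\frac2{\sigma^2}\,x^{\beta-1}f(x).
\]
Since $w$ and $w_x$ are bounded near $0$, integration from $0$ gives the first-order equation
\begin{equation}\label{firstorder}
\alpha w(x;r)-xw_x(x;r)=\frac2{\sigma^2}\int_0^1s^{\beta-1}f(sx)\,ds,\qquad 0<x\le y.
\end{equation}

\subsection{Equivalent conditions under weighted discounting}\label{sec:equiv}

We now average over $r$. From \eqref{growth}, \eqref{w}, the bound on $L_x$ and $\alpha^2\le C(1+r)$, we get
\begin{equation}\label{dominate}
|w_x|+x^2|w_{xx}|\le C_yM(r)\qquad\text{on }(0,y].
\end{equation}
Hence $V=\int w\,dF$ is $C^2$ on $(0,y]$ and may be differentiated twice under the integral. In particular $yV_x(y)=Q(y)$, where, by \eqref{w} and \eqref{firstorder},
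\begin{align*}
Q(y)&:=\int\big\{\alpha[K-L(y;r)]+yL_x(y;r)\big\}\,dF(r)\\
&\phantom{:}=\frac2{\sigma^2}\int\!\!\int_0^1s^{\beta-1}[rK-f(sy)]\,ds\,dF(r).
\end{align*}
The last expression and monotone convergence show that $Q$ is continuous and strictly decreasing, with $Q(0+)>0$ and $Q(\infty)=-\infty$. So the SP equation $Q(y)=0$ has a unique root $x_*$.

The \emph{SP candidate} is $\hat u=\mathbf 1_{[x_*,\infty)}$. From now on $w,V,R$ stand for $w^{\hat u},V^{\hat u},R^{\hat u}$. Thus $V(x_*)=K$ and $V_x(x_*)=0$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(i)] The triplet $(V,w,\hat u)$ solves the Bellman system.
\item[(ii)] The rule $\hat u$ is an equilibrium.
\item[(iii)] $\displaystyle\int\alpha(\alpha-1)[K-L(x_*;r)]\,dF(r)+\int x_*^2L_{xx}(x_*;r)\,dF(r)\le0$.
\item[(iv)] $f(x_*)\ge\bar rK$.
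\end{enumerate}
\end{theorem}

The proof is in Appendix A.2. Condition (iv) says that, at the threshold, the running cost of a short delay is at least the interest saved by postponing the payment $K$.

Theorem 3 of \cite{twz} characterizes (i) and (ii) by (iii) and (iv) together, assuming that $\alpha(\alpha-1)[K-L(x_*;r)]$ is increasing in $r$ on the support of $F$. It is therefore contained in Theorem \ref{thm:main}. The original sufficiency argument discards the nonpositive term involving $L_{xx}$, and then needs the first integral in (iii) to be nonpositive. This follows from (iii) when $f$ is affine. In general, however, (iii) bounds that integral only by the nonnegative number $-\int x_*^2L_{xx}\,dF$. Our proof does not separate the two terms.

\subsection{Nonexistence of equilibrium and the real option problem}

The next result is not used in the proof of Theorem \ref{thm:main}. It shows that when the SP candidate fails, so does every other stopping rule.

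\begin{proposition}\label{prop:none}
Under the assumptions of Section \ref{sec:model}, if $f(x_*)<\bar rK$, then no stopping rule is an equilibrium.
\end{proposition}

\begin{proof}
Suppose that $u$ is an equilibrium, so that $V^u\le K$. Let $S$ be the closure of $\{u=1\}$ in $(0,\infty)$. It is not empty, since otherwise $V^u(x)=\int L(x;r)\,dF(r)\to\infty$ as $x\to\infty$.

Let $y\in S$. On reaching $y$, the process immediately visits both sides of it, so $\tau_u\le T_y$ almost surely. Hence
\[
|w^u(x;r)-K|\le\E_x\int_0^{T_y}e^{-rt}|f(X_t)-rK|\,dt=\Lambda(x)-\Lambda(y)\,\E_xe^{-rT_y},
\]
where $\Lambda$ is the Lipschitz function defined like $L$ with $|f-rK|$ in place of $f$. Thus $w^u(\cdot\,;r)$ is continuous at $y$, with value $K$. The expansion \eqref{delay} of Appendix A.1 and the bound $V^u\le K$ now give
\[
J(y;\tau^{\epsilon,0})-J(y;\tau_u)\le\epsilon[f(y)-\bar rK]+o(\epsilon).
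\]
By \eqref{equilibrium}, $f(y)\ge\bar rK>f(x_*)$, so $y>x_*$.

It follows that $S$ has a least element $y>x_*$. On $(0,y]$ the function $V^u$ is the cost of the threshold rule at $y$, so $V^u(y)=K$ and $yV^u_x(y)=Q(y)<0$. Then $V^u>K$ just to the left of $y$, a contradiction.
\end{proof}

In the real option problem $b=0$ and $f(x)=x$. Then $L=x/r$, the SP equation is linear, and (iv) becomes
\[
\int\alpha(r)\,dF(r)\ \ge\ \bar r\int\frac{\alpha(r)-1}{r}\,dF(r).
\]
We thus recover Propositions 3 and 4 of \cite{twz}. For example, let $\sigma^2=2$ and let $F$ put equal mass on $r=2$ and $r=30$. Then $\alpha$ takes the values $2$ and $6$, and $x_*=12K<16K=\bar rK$. No equilibrium stopping rule exists.

\section{Conclusions}\label{sec:concl}

In the model of Section \ref{sec:model}, the single inequality $f(x_*)\ge\bar rK$ decides both whether SP yields an equilibrium and whether any pure equilibrium stopping rule exists. No monotonicity hypothesis in the discount rate has to be checked. The argument relies on the concavity of $f$ and on the explicit factorization of the generator of a geometric Brownian motion, and we make no claim about other costs or diffusions.

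\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition \ref{prop:verify}}

For any stopping rule $u$, the Markov property at time $\epsilon$, applied for each $r$, gives
\[
J(x;\tau^{\epsilon,0})=\E_x\left[V^u(X_\epsilon)+\int_0^\epsilon h(t)f(X_t)\,dt-\int(1-e^{-r\epsilon})\,w^u(X_\epsilon;r)\,dF(r)\right].
\]
Suppose that each $w^u(\cdot\,;r)$ is continuous at $x$. By \eqref{growth} and $\E_x\sup_{t\le1}X_t<\infty$, dominated convergence applies to the last two terms divided by $\epsilon$. Hence
\begin{equation}\label{delay}
J(x;\tau^{\epsilon,0})=\E_xV^u(X_\epsilon)+\epsilon\,(f-R^u)(x)+o(\epsilon).
\end{equation}

Now let $u$ be as in the proposition. It\^o's formula holds for $C^1$ functions with a locally absolutely continuous derivative \citep[Section 3.7]{ks}, and the stochastic integral has mean zero because $xV^u_x$ is bounded. Since $R^u-f$ is continuous and of linear growth, \eqref{bellman} yields
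\begin{align*}
\E_xV^u(X_\epsilon)-V^u(x)=\E_x\int_0^\epsilon\A V^u(X_t)\,dt
&\ge\E_x\int_0^\epsilon(R^u-f)(X_t)\,dt\\
&=\epsilon\,(R^u-f)(x)+o(\epsilon).
\end{align*}
Together with \eqref{delay}, this proves \eqref{equilibrium} for $a=0$. The case $a=1$ is $V^u\le K$, which is part of \eqref{bellman}.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{thm:main}}

One lemma is needed.

\begin{lemma}\label{lem:slope}
If $f(x_*)\ge\bar rK$, then $V_x>0$ on $(0,x_*)$.
\end{lemma}

\begin{proof}
Choose the units of state and time so that $x_*=1$ and $\sigma^2=2$. (The time change multiplies $b$, $r$ and $f$ by $2/\sigma^2$ and leaves $\alpha,\beta,w,V$ unchanged.) For $r>b^+$ put
\[
p=w_x(1;r),\qquad q=\int_0^1s^\beta f_x(s)\,ds,\qquad \nu=\alpha-1-b^-=\beta-b^+.
\]
As functions of $r$, $q$ is positive and decreasing, while $\nu=\min\{\alpha-1,\beta\}$ is positive and strictly increasing. The SP equation says that $\int p\,dF=0$.

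\emph{A bound on the slope.} Differentiating \eqref{firstorder} and using the concavity of $f$, we get for $x\le1$
\[
-\big(x^{1-\alpha}w_x\big)_x=x^{-\alpha}\int_0^1s^\beta f_x(sx)\,ds\ \ge\ q\,x^{-\nu-1}.
\]
Fix $x\in(0,1)$, integrate over $[x,1]$ and multiply by $x^\nu$. The result is
\begin{equation}\label{slope}
x^{-b^-}w_x(x;r)\ge p+c\,\psi,\qquad\text{where}\quad c=q-\nu p,\quad \psi=\frac{1-x^\nu}{\nu}.
\end{equation}
The function $\psi=\int_x^1s^{\nu-1}ds$ is positive, bounded and strictly decreasing in $r$.

\emph{One change of sign.} Integrating by parts in \eqref{firstorder} at the point $1$ gives $\beta p=rK-f(1)+q$. Since $\beta=\nu+b^+$, we can eliminate either $q$ or $p$ from $c$:
\[
c=f(1)-rK+b^+p=\frac\nu\beta\left[f(1)-rK+b^+\frac q\nu\right].
\]
The first form gives $\int c\,dF=f(1)-\bar rK\ge0$. In the second, the bracket is continuous and strictly decreasing in $r$, is nonnegative at $\bar r$, and tends to $-\infty$. Let $r_0$ be its zero. Then $c(r)$ and $\psi(r)-\psi(r_0)$ both have the sign of $r_0-r$. Integrating \eqref{slope}, we obtain
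\[
x^{-b^-}V_x(x)\ \ge\ \int c\,\psi\,dF\ \ge\ \psi(r_0)\int c\,dF\ \ge\ 0.
\]
The middle inequality is strict unless $F$ is the point mass at $r_0$. That case cannot occur, since it would give $p(r_0)=0$ and hence $0=c(r_0)=q(r_0)>0$.
\end{proof}

We can now prove the theorem. Averaging the equation in \eqref{w} over $r$, and recalling that $w=K$ on $[x_*,\infty)$, we have
\begin{equation}\label{Vequation}
\A V+f-R=\begin{cases}0&\text{on }(0,x_*],\\ f-\bar rK&\text{on }(x_*,\infty).\end{cases}
\end{equation}
By SP and \eqref{dominate}, $V$ is $C^1$ with a locally Lipschitz derivative, and $xV_x$ and $x^2V_{xx}$ are bounded. Each $w(\cdot\,;r)$ is continuous by \eqref{w}.

\smallskip
(i)$\Rightarrow$(ii). This is Proposition \ref{prop:verify}.

\smallskip
(ii)$\Rightarrow$(iii). We have $V\le K=V(x_*)$ and $V_x(x_*)=0$, so the left second derivative $V_{xx}(x_*)$ is nonpositive. By \eqref{w}, the left side of (iii) is $x_*^2V_{xx}(x_*)$.

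\smallskip
(iii)$\Leftrightarrow$(iv). At $x_*$, equation \eqref{Vequation} reads $\frac12\sigma^2x_*^2V_{xx}(x_*)=\bar rK-f(x_*)$.

\smallskip
(iv)$\Rightarrow$(i). By Lemma \ref{lem:slope}, $V<K$ on $(0,x_*)$. On $[x_*,\infty)$ we have $V=K$, and $f\ge\bar rK$ because $f$ is increasing. With \eqref{Vequation}, this gives both parts of \eqref{bellman}.\ \rule{0.5em}{0.5em}

\end{document}
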